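# Lower Bounds on the Number of List Presentations Needed to Match ART1

Claude

*Autonomous unpublished manuscript*

We ask whether any algorithm can find a stable recognition code as small as that of ART1 in fewer list presentations. ART1 is taken with fast learning, small $L$, small initial bottom-up traces, and fixed vigilance $0<\rho<1$. For $0<\varepsilon<\rho$ and large $M$, we construct a family of exponentially long lists of $M$-bit patterns on which ART1 finds a smallest stable code in $\lfloor(\rho-\varepsilon)M\rfloor$ presentations, using $O(M^3)$ bits. Every randomized algorithm that does so with one presentation fewer needs $2^{\Omega(M)}$ bits. Suppose instead that $\alpha$ times as many categories as ART1 uses are allowed, where $2\le\alpha=o(\sqrt{M/\log M})$, and that lists may repeat patterns. Then, with polynomial memory, $\Theta(M/\alpha)$ presentations are necessary and sufficient in the worst case.

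## 1 Introduction

The ART1 network of Carpenter and Grossberg (1987) learns categories from a list of binary patterns while storing only one template per category. Georgiopoulos, Heileman, and Huang (1990) proved that, for fast learning and small $L$, a list of $M$-bit patterns is learned within $M-1$ presentations. They also gave a nested list that attains this bound at vigilance $\rho=1$. They later replaced $M-1$ by the number of distinct pattern sizes (1991), and disproved the $N$-$N$-$N$ conjecture for certain large $L$ (1992). Georgiopoulos et al. (1999) bounded the training time of a Fuzzy ART variant.

Each of these results concerns a particular learning rule. They leave open whether a better rule could form an equally compact code sooner. The nested list does not decide this, since another algorithm learns it in one presentation with the same memory (see Section 2).

We show that for $\rho<1$ the presentations are needed, whatever the rule. Under the assumptions of Section 2, there are families of lists on which saving a single presentation over ART1 costs exponential memory. When $\rho$ is suitably close to one, every algorithm with polynomial memory needs $M-O(\sqrt{M\log M})$ presentations to match the number of categories of ART1. Thus no change of learning rule can improve the bound $M-1$, uniformly in $\rho$, by more than a lower order term. For fixed $\rho$ and $2\le\alpha=o(\sqrt{M/\log M})$, we also determine up to a constant factor how many presentations are needed when $\alpha$ times as many categories are allowed. These are worst-case results. The lists are exponentially long, and those used for the last result repeat patterns.

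The closest lower bounds for general algorithms use pointer chasing (Nisan and Wigderson 1993; Yehudayoff 2020). Chakrabarti and Wirth (2016) and Assadi and Sundaresan (2026) apply it to streaming set cover. There the covering sets arrive in the stream, whereas here the objects to be covered arrive and every binary vector is available as a template. Chen, Papadimitriou, and Peng (2022) apply it to proper multi-pass continual learning of a hypothesis class designed for the purpose. Our contribution is a construction that is hard for all algorithms, and that the unmodified ART1 network solves in the least possible number of presentations, or within a constant factor of it.

Section 2 describes the model. Section 3 contains the results and their proofs, and Section 4 discusses what remains open.

## 2 Model — Preliminaries

The $M$ nodes of the $F_1$ layer are called *features*. Patterns and templates are identified with sets of features, and $[k]=\{1,\dots,k\}$.

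When a pattern $I$ is presented, a committed $F_2$ node with template $V$ receives the input $L|I\cap V|/(L-1+|V|)$. Nodes are searched in order of decreasing input until one *passes*, meaning that $|I\cap V|\ge\rho|I|$. Its template then becomes $I\cap V$. An uncommitted node always passes and acquires the template $I$. Below, the templates of the network are those of its committed nodes. We assume the following throughout.

A1: Learning is fast, as just described, and no node is committed initially.

A2: $0<L-1\le |I|^{-1}$ for each pattern $I$.

A3: $1\le |I|\le M-1$ for each pattern $I$.

A4: An uncommitted node is always available.

A5: The initial bottom-up traces are positive and less than $\rho L/(L-1+M)$.

A1–A4 are the setting of Georgiopoulos et al. (1990). A5 selects part of the usual range $(0,L/(L-1+M))$ of initial traces. A note in Section 3 explains how to remove it.

We say that $V$ *serves* $I$ if $V\subseteq I$ and $|V|\ge\rho|I|$. A subset template receives input at least 1. Any other template, with $a=|I\cap V|$, receives at most $La/(L+a)$, which is less than 1 by A2. By A5, every passing template is searched before the uncommitted nodes. Hence there are three possibilities:

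- If some template serves $I$, then $I$ has direct access to such a template and nothing changes.
- If none serves but some pass, the passing template with the largest input is replaced by its intersection with $I$.
- If none passes, a new node is committed.

A *stable code* for a list is a set of templates such that each pattern is served by one of them. Equivalently, an ART1 network loaded with these templates recognizes the whole list by direct access, without further learning.

A *learner with $s$ bits* reads the list repeatedly, in the given order. After each pattern, and at the end of each presentation, it updates an $s$-bit memory by an arbitrary randomized rule. Its output is computed from the final memory. Its computation time is unrestricted, and it may be designed for the family of lists in question. ART1 with $K$ committed nodes is a learner with $O(KM)$ bits.

As an example, take $\rho=1$ and present $I_{M-1}\supset\dots\supset I_1$, with $|I_k|=k$, in this order. ART1 needs $M-1$ presentations (Georgiopoulos et al. 1990). However, at $\rho=1$ a pattern is served only by itself. A learner that records the distinct patterns therefore finds the smallest stable code of any list in one presentation, and stores nothing else. From now on $0<\rho<1$.

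It is convenient to choose the vigilance threshold of each pattern separately, which we do by padding. Let $\Omega$ consist of $h$ *stem* features $u_1,\dots,u_h$ and $e$ other features. Put $U_k=\{u_1,\dots,u_k\}$. An *item* is a pair $(S,\theta)$, where

$$S=U_k\cup E,\qquad E\subseteq\Omega\setminus U_h,\qquad k<\theta\le|S|,$$

and $\theta$ is an integer. Split the features outside $\Omega$ into a set $B$ of size $R=\lceil e/(1-\rho)\rceil$ and a *pad pool* $Q$. Each construction will have a positive integer parameter $n$ and will satisfy

$$M\ge (R+|\Omega|)/\rho+b,\qquad b=5\sqrt{nM}. \tag{2.1}$$

To present the item $(S,\theta)$ means to present consecutively all the patterns

$$B\cup S\cup D,\qquad D\subseteq Q,\qquad |D|=\lfloor (R+\theta)/\rho\rfloor-R-|S|.$$

The prescribed size of $D$ is nonnegative, because $(R+\theta)/\rho\ge R+\theta+e\ge R+|S|$. Each of these patterns $I$ has $\lceil\rho|I|\rceil=R+\theta$. Moreover, (2.1) and $\theta\le|S|\le|\Omega|$ give

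$$|Q|-|D|\ge M-(|\Omega|-|S|)-(R+|S|)/\rho\ge b. \tag{2.2}$$

So A3 holds, and any set of at most $b$ pad features is avoided by some pattern of the item.

## 3 Results

We begin with five lemmas. The first records the upper bounds with which the theorems will be compared. Its part (a) follows the size argument of Georgiopoulos et al. (1990, 1991).

**Lemma 1.** *Suppose that ART1 commits $K$ nodes in all on a list.*

*(a) Its templates form a stable code after at most $\lceil\rho(M-1)\rceil$ presentations.*

*(b) For every $t\ge1$, a learner with $O(KM^2+\log t)$ bits finds a stable code of size at most $K(1+M/t)$ in $t$ presentations.*

**Proof.** (a) We show, by induction on the sequence of changes, that a pattern $I$ causing a change in presentation $t$ has $\lceil\rho|I|\rceil\ge t$. This is clear for $t=1$. For $t\ge2$, the template that coded $I$ in presentation $t-1$ is still a subset of $I$ but no longer serves it. So some pattern $J$ has meanwhile reduced its size below $\lceil\rho|I|\rceil$. Hence $\lceil\rho|I|\rceil>\lceil\rho|J|\rceil\ge t-1$.

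(b) Run ART1. The templates that exist at some moment of a given presentation form a stable code, since each pattern is served just after it is coded. Their number is at most $K$ plus the number of changes in that presentation. There are at most $KM$ changes in all. Output the smallest of the first $t$ such codes. □

For $W\subseteq\Omega$, say that $W$ *passes* the item $(S,\theta)$ if $|W\cap S|\ge\theta$, and that it *serves* the item if also $W\subseteq S$. Since $\theta$ exceeds the length of the stem of $S$, a passing $W$ must share a nonstem feature with $S$.

**Lemma 2.** *Between items, every ART1 template has the form $B\cup W$ with $W\subseteq\Omega$. Writing $W$ for this template, an item $(S,\theta)$ acts as follows.*

*(a) If some template serves it, nothing changes.*

*(b) If none serves it, some pass, and all that pass meet $S$ in exactly $\theta$ features, then a smallest passing $W$ becomes $W\cap S$.*

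*(c) If none passes, one node is committed, with template $S$.*

**Proof.** We use induction on the items. The template $B\cup W$ passes or serves a pattern of the item exactly when $W$ passes or serves the item. This gives (a).

If some template passes and none serves, the first pattern replaces a passing $B\cup W$ by $B\cup(W\cap S)$, which serves all the remaining patterns. When the intersections have equal size, a smallest template has the largest input. This gives (b).

In case (c), the first pattern commits a node, and only this node passes the remaining patterns. Its template ends as their intersection, which is $B\cup S$ because $|D|<|Q|$. □

We next build a list that makes ART1 follow one pointer per presentation. The mechanism resembles forward chaining for Horn clauses (Dowling and Gallier 1984).

Let $A=\{0,1\}^n$, and let $q,G$ be positive integers with $Gq\le h$. Given tables $f_1,\dots,f_G:A\to A$, put $x_0=0\cdots0$ and $x_j=f_j(x_{j-1})$. The $i$th bit of $x_j$ is $x_{j,i}$.

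For $j\in[G]$, $i\in[n]$, and $v\in\{0,1\}$, take a *tag* $\tau_j(i,v)$ of $2q$ nonstem features. Tags depend on $j$ only through $j\bmod 2q$ and are otherwise disjoint. We reserve $8nq^2$ features for them. For $a\in A$, put $\tau_j(a)=\bigcup_i\tau_j(i,a_i)$. The *pointer node* $(j,i,v)$, in *layer* $j$, will have one of two templates:

$$\text{long: } U_{jq}\cup\tau_j(i,v),\qquad \text{short: } U_{(j-1)q}\cup\tau_j(i,v).$$

Their sizes are $(j+2)q$ and $(j+1)q$. The *anchor* of this node is the item

$$\big(U_{jq}\cup\tau_j(i,v),\ (j+1)q\big).$$

The *links* of layer $j$ are the items

$$\big(U_{(j-1)q}\cup\tau_{j-1}(a)\cup\tau_j(i,f_j(a)_i),\ (j+1)q\big),\qquad a\in A,\ i\in[n].$$

For $j=1$ we use only $a=x_0$ and omit $\tau_{j-1}(a)$.

**Lemma 3.** *Let a list consist of the anchors in increasing order of layer, then some middle items, and then the links of layers $G,G-1,\dots,1$. As long as the middle items change no pointer node and create no template containing a tag feature, the anchors and links cause exactly these changes:*

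*(a) In presentation 1, the anchors commit the $2nG$ pointer nodes, all long.*

*(b) In presentation $t\le G$, the links of layer $t$ shorten the nodes $(t,i,x_{t,i})$, $i\in[n]$.*

**Proof.** Two distinct anchors in layers $j'\le j$ share at most $jq$ features. Indeed, either their tags are disjoint or $j'\le j-2$. So each anchor commits a node by Lemma 2(c). Both the long and the short template serve that anchor afterward.

Now use induction on the items. Consider a link of layer $j$, with indices $a$ and $i$, in presentation $t$.

If $j>t$ or $a\ne x_{j-1}$, some node $(j-1,i',a_{i'})$ is long and serves the link. If $j<t$ and $a=x_{j-1}$, the short node $(j,i,x_{j,i})$ serves it.

There remains the case $j=t$, $a=x_{t-1}$. Only pointer nodes can pass. Such a node meets the link in at most $(t+1)q$ features. Equality holds exactly when the node contains $U_{(t-1)q}$ and its tag lies in the link. This excludes the layers below $t-1$. It also excludes layer $t-1$, whose relevant nodes are short. In layer $t$ only $(t,i,x_{t,i})$ passes, and it is long. Passing nodes in higher layers are larger still. Thus no node serves the link, and Lemma 2(b) shortens $(t,i,x_{t,i})$. □

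In particular, while the middle items of presentation $t$ are read,

$$(j,i,v)\text{ is short if and only if } j<t \text{ and } v=x_{j,i}. \tag{3.1}$$

The next lemma is the standard alteration bound for hitting sets (compare Alon 1990).

**Lemma 4.** *Let $E_1,\dots,E_k$ be nonempty subsets of an $N$-element set, and let $\omega=\sum_i1/|E_i|$. Some set of size at most $2\sqrt{N\omega}$ meets every $E_i$.*

**Proof.** We may assume $0<\omega<N$. Select each element independently with probability $\gamma=\sqrt{\omega/N}$, and add one element from each $E_i$ that was missed. Since $(1-\gamma)^w\le1/(\gamma w)$, the expected size is at most $\gamma N+\omega/\gamma=2\sqrt{N\omega}$. □

The last lemma concerns arbitrary learners. Let $Y$ be a finite set, $m\ge2$, and $r\ge0$. Choose independent, uniformly random tables

$$f_1,\dots,f_{m-1}:A\to A,\qquad f_m,g_1,\dots,g_r:A\to Y.$$

Define $x_j$ as before and put $y=x_m$. Then *plant* $y$: for each $\ell\in[r]$, choose an independent uniform $a_\ell\in A$ and overwrite $g_\ell(a_\ell)$ with $y$. For $r=0$ the lemma is a form of the classical pointer chasing bound (Nisan and Wigderson 1993; Yehudayoff 2020). We give a full proof because we also need the planted tables.

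**Lemma 5.** *Let a list consist of $\sigma$ segments, each either fixed or determined by one specified table. Suppose that each $f_j$ has a segment, and that all segments of $f_{j+1}$ precede all segments of $f_j$. If a learner with $s$ bits reads the list $m-1$ times and outputs $Y'\subseteq Y$ with $|Y'|\le\delta|Y|$, then*

$$\Pr[y\in Y']\le\delta+(m+r)\eta,\qquad \eta=\sqrt{m(\sigma s+n)/2^n}.$$

**Proof.** Give the learner an independent random tape for each segment of each presentation, and one for its output. By fixing these tapes we may assume that it is deterministic. "Distance" will mean total variation distance from the uniform distribution.

*Step 1. Before planting.* Run the learner on the list formed from the original, independent tables. For $t<m$, let $H_t$ consist of $x_1,\dots,x_{t-1}$ and the memory contents at the ends of all segments read before the first segment of $f_t$ in presentation $t$. Let $H_m$ consist of $x_1,\dots,x_{m-1}$ and these memory contents for the entire run.

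Each $H_t$ has at most $m(\sigma s+n)$ bits. Specifying its value imposes conditions that each involve a single table. Hence the tables are independent given $H_t$.

For a table $\phi$, let $\Delta_\phi(H_t,a)$ be the distance of the law of $\phi(a)$ given $H_t$. The entries of $\phi$ are independent, so their mutual informations with $H_t$ sum to at most $m(\sigma s+n)$. Pinsker's inequality and concavity give

$$\mathbb E\Big[2^{-n}\sum_{a\in A}\Delta_\phi(H_t,a)\Big]\le\eta. \tag{3.2}$$

Let $\epsilon_t$ be the expected distance of the law of $x_t$ given $H_t$. Since $H_1$ is independent of $f_1$, we have $\epsilon_1=0$.

No segment of $f_{t+1}$ is read between the moments that define $H_t$ and $H_{t+1}$. So $H_{t+1}$ extends $H_t$ and is determined by $H_t$ and the tables other than $f_{t+1}$. By conditional independence, $f_{t+1}$ has the same law given $H_{t+1}$ as given $H_t$. Therefore

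$$\epsilon_{t+1}=\mathbb E\,\Delta_{f_{t+1}}(H_t,x_t)\le\epsilon_t+\eta.$$

For the inequality, replace $x_t$ by an independent uniform address, and use $0\le\Delta\le1$ and (3.2). It follows that $\epsilon_m\le m\eta$.

*Step 2. Planting.* In the experiment of Step 1, put $Z_0=y$ and $Z_\ell=g_\ell(a_\ell)$. Given $H_m=\xi$, these variables are independent. Call their laws $\mu_0^\xi,\dots,\mu_r^\xi$. By Step 1 and (3.2), the expected distances of these laws sum to at most $(m+r)\eta$.

The planted tables are distributed as the original tables conditioned on $Z_0=\dots=Z_r$, an event of probability $|Y|^{-r}$. For nonnegative numbers, $\prod c_\ell\ge1-\sum(1-c_\ell)_+$. Consequently,

$$\begin{aligned}\Pr\nolimits_{\rm planted}[H_m=\xi,\ y=z]&=\Pr[H_m=\xi]\,\frac1{|Y|}\prod_{\ell=0}^r\big(|Y|\mu_\ell^\xi(z)\big)\\&\ge\Pr[H_m=\xi]\Big(\frac1{|Y|}-\sum_{\ell=0}^r\Big(\frac1{|Y|}-\mu_\ell^\xi(z)\Big)_+\Big).\end{aligned}$$

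The output $Y'$ is determined by $\xi$. Summing over $\xi$ and $z\notin Y'$ gives $\Pr_{\rm planted}[y\notin Y']\ge1-\delta-(m+r)\eta$. □

Our first theorem concerns learners that may use no more categories than ART1.

**Theorem 1.** *Let $0<\rho<1$, and let $n,p\ge2$ be integers with*

$$p\le\rho M-5\sqrt{nM}-\frac{17n}{1-\rho}.$$

*There is a family of lists of $M$-bit patterns with these properties.*

T1: *Under A1–A5, on each list ART1 commits $K=2np$ nodes and self-stabilizes in exactly $p$ presentations. No stable code has fewer than $K$ templates.*

T2: *Suppose that a learner with $s$ bits uses at most $p-1$ presentations and, on each list, outputs a stable code of size at most $K$ with probability at least $2/3$. Then $s+1\ge2^n/(9M^4)$.*

**Proof.** Use the lists of Lemma 3 with $q=1$, $G=h=p$, $e=8n$, and arbitrary tables. The middle items are the *checks*

$$\big(U_p\cup\tau_p(i,0)\cup\tau_p(i,1),\ p+2\big),\qquad i\in[n].$$

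Condition (2.1) holds because $R+|\Omega|\le p+17n/(1-\rho)\le\rho M-b$.

**Step 1. The run of ART1.** By (3.1), at least one of the nodes $(p,i,0)$ and $(p,i,1)$ is long whenever check $i$ is read. That node serves the check. So Lemma 3 applies throughout. There are $K$ nodes, and the last change occurs in presentation $p$.

**Step 2. The form of a small code.** Let $\mathcal V$ be any stable code with $|\mathcal V|\le K$. Its templates are arbitrary sets of features. Put $d(V)=|V\cap Q|$, and call $V$ *padded* if $d(V)>0$. Say that $V$ *fits* $(S,\theta)$ if $V\cap\Omega\subseteq S$ and $|V|\ge R+\theta$. A template that serves a pattern of an item fits that item.

An unpadded template fits at most one anchor, since anchors in layers $j'\le j$ share fewer than $j+1$ features.

Call a layer *deficient* if one of its anchors is fitted by no unpadded member of $\mathcal V$. Consider the sets $V\cap Q$ for the members that fit such an anchor. They cannot all be met by a set of at most $b$ features, for then (2.2) would provide an unserved pattern. By Lemma 4, these members satisfy

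$$\sum 1/d(V)>b^2/(4M)>6n.$$

A padded $V$ with $u$ stem features can fit an anchor of layer $j$ only if $u\le j\le u+d(V)+1$. This allows at most $d(V)+2\le3d(V)$ layers. Let $V$ contribute $1/(3d(V))$ to each of them, and hence at most 1 in total. Each deficient layer then receives more than $2n$.

Each layer that is not deficient requires $2n$ unpadded templates of its own. Since $|\mathcal V|\le2np$, no layer is deficient. Thus $\mathcal V$ consists of exactly one template for each anchor,

$$V_j(i,v)\subseteq B\cup U_j\cup\tau_j(i,v).$$

Its size is $R+j+1$ or $R+j+2$, and in the second case we call it *full*. This completes the proof of T1.

**Step 3. A small code reveals $x_p$.** We show by induction on $j$ that no $V_j(i,x_{j,i})$ is full. The link of layer $j$ with indices $x_{j-1}$ and $i$ is fitted by some $V=V_{j'}(i',v')$. Then

$$\max(j,j')+1\le|V|-R\le\min(j-1,j')+2.$$

It follows that $j'\in\{j-1,j\}$, that $|V|=R+j+1$, and that $\tau_{j'}(i',v')$ lies in the link. If $j'=j-1$, then $V$ is full and $v'=x_{j-1,i'}$, contrary to the induction hypothesis. This case does not arise for $j=1$. Hence $V=V_j(i,x_{j,i})$, and it is not full.

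Check $i$ can be fitted only by a full $V_p(i,0)$ or a full $V_p(i,1)$. So exactly one of these two is full, namely $V_p(i,1-x_{p,i})$. Thus $\mathcal V$ determines $x_p$.

**Step 4. Memory.** Apply Lemma 5 with $m=p$, $r=0$, $Y=A$, $\sigma=p+1$, and $\delta=2^{-n}$. It gives $2/3\le1/4+p\eta$, so $\eta\ge1/(3M)$. Since $p((p+1)s+n)\le M^2(s+1)$, T2 follows. □

The second theorem allows the learner many more categories than ART1.

**Theorem 2.** *Let $0<\rho<1$ and $\alpha\ge1$. Put*

$$q=\lceil520\alpha\rceil,\qquad p=\Big\lfloor\frac{\rho M}{9q}\Big\rfloor,\qquad n=\Big\lfloor\frac{\rho(1-\rho)M}{87q^2}\Big\rfloor,$$

*and suppose that $n\ge3$. There is a family of lists of $M$-bit patterns, with repetitions allowed, that has these properties.*

T3: *Under A1–A5, on each list ART1 commits $K=10np+n+2p\le M^2$ nodes and self-stabilizes within $2p+2$ presentations.*

T4: *Suppose that a learner with $s$ bits uses at most $p$ presentations and, on each list, outputs a stable code of size at most $\alpha K$ with probability at least $2/3$. Then $s+1\ge2^n/(9M^5)$.*

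In these lists the pointers lead to a *key*, which describes a small code for a large collection of test patterns. Until ART1 has the key, it covers the tests with a few nodes that shrink as the list is read. The use of an element common to several tables to create a gap in covering number follows an idea of Nisan (2002).

**Proof.**

**Step 1. The lists.** Take $G=2p$ and $h=(2p+1)q$. Besides the tags, $\Omega$ contains the following disjoint nonstem features:

- a block $\Lambda(i,v)$ of $2q$ features for each $(i,v)\in[2n]\times[q]$;
- a set $\Gamma$ of $q$ features;
- marks $z_1,\dots,z_n$.

Then $e\le14nq^2$, so $R+e\le29nq^2/(1-\rho)\le\rho M/3$. Also $h\le\rho M/3$ and $b\le M/3$. Hence (2.1) holds.

The set of keys is $Y=[q]^{2n}$. Choose tables $f_1,\dots,f_p:A\to A$ and $F:A\to Y$. Let $f_j$ be the identity for $p<j\le2p$, and put $y=F(x_p)$. With $r=2q+1$, choose tables $g_1,\dots,g_r:A\to Y$, each of which takes the value $y$. The family has one list for each such choice.

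A *half-set* is a set $X\subseteq[2n]\times[q]$ of size $nq$. It *contains* a key $y'$ if $(i,y'_i)\in X$ for all $i$. The list is that of Lemma 3, with four groups of middle items in the following order.

(i) *Register items.* For $j=p+1,\dots,2p$ in increasing order and for $i\in[2n]$, present $(O_{j,i},|O_{j,i}|)$, where $O_{j,i}=U_{jq}\cup\bigcup_v\Lambda(i,v)$.

(ii) *Key items.* For $p<j\le2p$, $a\in A$, and $i\in[2n]$, present

$$\big(U_{jq}\cup\tau_j(a)\cup\Lambda(i,F(a)_i),\ (j+2)q\big).$$

(iii) *Sweeps.* For each $c\in[n]$ in turn, present $(U_h\cup\{z_c\},h+1)$, and then, for $k=h-1,\dots,q$, the *sweeper*

$$\big(U_k\cup\{z_c\}\cup\Gamma,\ k+1\big).$$

If $k\ge(p+1)q$, the sweeper is followed at once by $r$ segments. For each half-set $X$ containing no value of $g_\ell$, the $\ell$th segment has the *test*

$$\Big(U_k\cup\{z_c\}\cup\bigcup_{(i,v)\notin X}\Lambda(i,v),\ k+1\Big). \tag{3.3}$$

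(iv) *Stop items.* For $j=2p,\dots,1$, present $(U_{jq}\cup\Gamma,(j+1)q)$. This group is a copy of the nested example of Georgiopoulos et al. (1990).

**Step 2. The run of ART1.** Put $C_{j,i}=U_{jq}\cup\Lambda(i,y_i)$. We claim that in presentation $t$ the four groups have only the following effects.

- Group (i) leaves exactly one copy of every $O_{j,i}$.
- Group (ii) replaces each $O_{t-1,i}$ by $C_{t-1,i}$, if $p<t-1\le2p$.
- Group (iii) adds $U_{tq}\cup\{z_c\}$ for each $c$, if $t\le2p+1$.
- Group (iv) adds $U_{tq}\cup\Gamma$, if $t\le2p$.

These effects satisfy the hypothesis of Lemma 3. We may therefore prove the claim by induction on the items, using (3.1).

*Group (i).* Only templates $O_{j',i}$ with $j'\ge j$ can pass the item for $O_{j,i}$. If $O_{j,i}$ is absent, Lemma 2 produces it from a larger one or from a new node. Later items of the group do not disturb it.

*Group (ii).* If $j\ge t$ or $a\ne x_j$, a long pointer node of layer $j$ serves the item. Otherwise $F(a)=y$, and if $j<t-1$ then $C_{j,i}$ serves it.

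Now let $j=t-1$ and $a=x_j$. The passing templates are the $O_{j',i}$ with $j'\ge j$, and possibly long pointer nodes in layers $j+2q,j+4q,\dots$. The relevant nodes of layer $j$ are short and fail. Every passing template meets the item in exactly $(j+2)q$ features and has more features than that, so none serves it. The smallest is $O_{j,i}$, because

$$|O_{j,i}|=jq+2q^2<(j+2q+2)q.$$

By Lemma 2(b), it becomes $C_{j,i}$.

*Group (iii).* For $t\le2p+1$, the first item of sweep $c$ commits a node. Consider a sweeper with $k\ge tq$. The only other templates that share a nonstem feature with it are $U_{jq}\cup\{z_c\}$ and $U_{jq}\cup\Gamma$ with $j<t$. They have size at most $tq<k+1$, so they fail. The new node therefore shrinks to $U_k\cup\{z_c\}$, and it serves the tests that follow.

For $k<tq$, put $j=\lfloor k/q\rfloor<t$. The template $U_{jq}\cup\Gamma$ serves the sweeper. The half-set $X$ of a test does not contain $y$, since $y$ is a value of every $g_\ell$. So $(i,y_i)\notin X$ for some $i$, and $C_{j,i}$ serves the test.

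For $t>2p+1$, the first item is served by the node left in presentation $2p+1$, and all other items are served as in the case $k<tq$.

*Group (iv).* For $t\le2p$, the first item commits a node, and the following items shrink it to $U_{tq}\cup\Gamma$. For every $t$, the items with $j<t$ are served.

This proves the claim. No change occurs after presentation $2p+2$. There are then $4np$ pointer nodes, $2np$ templates $O_{j,i}$, $2np$ templates $C_{j,i}$, $n(2p+1)$ nodes from the sweeps, and $2p$ nodes from the stop items. The total is $K\le13np\le M^2$, which proves T3.

**Step 3. A small code yields a half-set.** Let $\mathcal V$ be any set of at most $\alpha K$ templates. From $\mathcal V$ alone, we construct an item of the form (3.3) with a pattern that $\mathcal V$ does not serve.

Let $w(V)$ be the number of blocks $\Lambda(i,v)$ that meet $V$, and again let $d(V)=|V\cap Q|$. Call $V$ *eligible* for $(k,c)$ if

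$$V\cap\Omega\subseteq U_k\cup\{z_c\}\cup\bigcup_{i,v}\Lambda(i,v)\qquad\text{and}\qquad|V|\ge R+k+1.$$

Only an eligible template can serve a pattern of (3.3). If $V$ has $u$ stem features, eligibility implies $u\le k\le u+2qw(V)+d(V)$. So $V$ is eligible for at most

$$\lambda(V)=2qw(V)+d(V)+1$$

values of $k$. Tests are defined for $pq$ values of $k$. By averaging, one of these values satisfies

$$\sum_{V\text{ eligible for some }(k,c)}\frac1{\lambda(V)}\le\frac{13\alpha np}{pq}\le\frac n{40}. \tag{3.4}$$

Fix this $k$. A template with $w=d=0$ that is eligible for $(k,c)$ must equal $B\cup U_k\cup\{z_c\}$, and it contributes 1 to (3.4). We can therefore fix a $c$ that has no such template. The templates eligible for $(k,c)$ fall into two classes.

(a) Those with $2qw\ge d$ have $w\ge1$ and $\lambda\le5qw$. By (3.4), they satisfy $\sum1/w\le nq/8$. Apply Lemma 4 to the sets of blocks that they meet. It gives at most $2\sqrt{2nq\cdot nq/8}=nq$ blocks such that each of these templates meets one of them. Enlarge the set of indices of these blocks to a half-set $X=X(\mathcal V)$.

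(b) Those with $d>2qw$ have $\lambda\le2d$, so they satisfy $\sum1/d\le n/20$. By Lemma 4, they are all met by a set of at most $2\sqrt{Mn/20}\le b$ pad features.

By (2.2), the item (3.3) for $k,c,X$ has a pattern that avoids the pad features found in (b). This pattern also avoids the blocks indexed by $X$. Thus it contains no eligible template, and it is not served.

If $\mathcal V$ is a stable code, this item cannot be in the list. By the definition of the tests, $X(\mathcal V)$ then contains a value of every $g_\ell$.

**Step 4. Memory.** Draw the tables as in Lemma 5, with $m=p+1$ and with $F$ in the role of the last table $f_m$. The links of the identity layers are fixed segments. The segment of $F$ precedes those of $f_p,\dots,f_1$, as the lemma requires.

By the inequality of arithmetic and geometric means, a half-set contains at most $(q/2)^{2n}=4^{-n}|Y|$ keys. Consider the event that, before planting, some half-set contains a value of every $g_\ell$. Its probability is at most

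$$2^{2nq}\,(2^n4^{-n})^{r}=2^{-n}.$$

Outside this event, a half-set that contains a value of every table after planting must contain $y$.

Let $Y'$ be the set of keys contained in $X(\mathcal V)$, where $\mathcal V$ is the output of the learner. Take $Y'=\emptyset$ if $|\mathcal V|>\alpha K$. Step 3 and Lemma 5 give

$$2/3\le2^{-n}+4^{-n}+(m+r)\eta.$$

Here $m+r\le M$, and the number of segments is $\sigma\le nh(r+1)+2p+3\le M^2$. Since $n\ge3$, we obtain $\eta\ge1/(3M)$. As $m(\sigma s+n)\le M^3(s+1)$, T4 follows. □

**Note:** A5 was used only to ensure that passing templates are searched before uncommitted nodes. It can be dropped by adding idle features until $F_1$ has $M'=\lceil M/\rho\rceil$ nodes. A passing template has size at most $M-1$, so its input is at least $L\rho|I|/M>L|I|/(L-1+M')$. Both theorems then hold in dimension $M'$ for all initial traces in the usual range.

We collect the consequences, under A1–A5. A learner *matches* ART1 if, with probability at least $2/3$, it outputs a stable code with at most $K$ templates, where $K$ is the number of nodes that ART1 commits. *Polynomial memory* means memory bounded by a fixed polynomial in $M$ and $K$.

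P1: Fix $0<\varepsilon<\rho<1$. For large $M$, there is a family of lists on which ART1 finds a smallest stable code in $\lfloor(\rho-\varepsilon)M\rfloor$ presentations with $O(M^3)$ bits. Matching it on this family in fewer presentations requires $2^{\Omega(M)}$ bits.

P2: For fixed $0<\rho<1$, the worst-case number of presentations needed to match ART1 with polynomial memory lies between $\rho M-O(\sqrt{M\log M})$ and $\lceil\rho(M-1)\rceil$.

P3: A learner with polynomial memory that matches ART1 at every vigilance needs $M-O(\sqrt{M\log M})$ presentations in the worst case.

P4: Fix $0<\rho<1$, and let $2\le\alpha=o(\sqrt{M/\log M})$. On lists with repetitions allowed, the worst-case number of presentations needed to find a stable code of size at most $\alpha K$ with polynomial memory is $\Theta(M/\alpha)$.

For P1, take $n=\lfloor cM\rfloor$ in Theorem 1, where $c>0$ satisfies $5\sqrt c+17c/(1-\rho)\le\varepsilon$. For P2, take $n$ to be a sufficiently large multiple of $\log M$, and use Lemma 1(a). For P3, take the same $n$, with $\rho=1-\sqrt{n/M}$ and $p=\lfloor M-23\sqrt{nM}\rfloor$. For P4, combine Theorem 2, in which $n/\log M\to\infty$, with Lemma 1(b) for $t=\lceil M/(\alpha-1)\rceil$.

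## 4 Conclusion

The bound $M-1$ was known to be tight for ART1. Under A1–A5, we have shown that it is tight up to $O(\sqrt{M\log M})$ for every learner with polynomial memory that matches ART1 at all vigilances. At a fixed vigilance below one, the corresponding number is $\rho M$, up to the same error. Allowing $\alpha$ times as many categories reduces it by a factor of order $\alpha$ and no more, for $2\le\alpha=o(\sqrt{M/\log M})$.

Long lists are unavoidable in such results, since a short list can be stored during its first presentation. Our proofs also depend on the order of the list. They do not determine what a general learner can achieve on a randomly ordered list, or what the trade-off is once $\alpha$ reaches $\sqrt{M/\log M}$.
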